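# Integer Capital Rules for the Optimal Liability Ratio under Fast Run-Off and Large Ruin Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer invests, underwrites, and pays dividends in a jump-diffusion market with bounded claims and a non-negative interest rate. She has power utility with relative risk aversion above one. New policies can be written at once, but the book runs off only at a finite rate $\nu$, and ruin costs a penalty $K$. We find all limits of the value function as $\nu,K\to\infty$. If $\nu^{n-1}\ll K\ll\nu^n$, the limit is the frictionless value under the rule that capital must cover $n$ maximal claims, and asymptotically optimal strategies converge to an explicit constant strategy. If $K\sim c\nu^n$, the limit is a frictionless problem with an explicit running cost. If $K$ outgrows every power of $\nu$, underwriting is worthless in the limit. This gives a necessary and sufficient condition for the frictionless value of Jin, Xu, and Zou to be the correct limit.

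**Keywords:** Jump Diffusion; Liability Ratio; Optimal Dividend; Ruin Penalty; Run-Off

## 1 Introduction

Many control models in actuarial science treat the size of the insurance book as a decision variable. Jin et al. (2022) let an insurer choose her investment, her dividends, and her liability ratio $\kappa$, the number of policies per unit of wealth. They show that a constant ratio $\kappa^*$ is optimal. If a claim event costs $\gamma$ per policy, solvency requires only $\kappa<1/\gamma$, that is, capital for one claim. Their objective contains a ruin penalty, which plays no part in the solution because the optimal wealth stays positive.

Capital for one claim suffices in that model because the insurer drops part of her book immediately after each claim. The control of liabilities is justified there by the right to reject applicants. Rejecting applicants, however, only lets the book run off. We therefore ask: *if the book runs off quickly but not instantly, and ruin is very costly, is $\kappa^*$ still the right liability ratio?* Related work can be reviewed from four angles.

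First, direct control of liabilities goes back to Stein (2012) and is developed by Zou and Cadenillas (2014), Jin et al. (2015), and Jin et al. (2022). These models allow instant reductions. Frictionless power utility problems with an exogenous convex constraint are solved for Lévy models by Nutz (2012).

Second, irreversible risk transfer is studied by Yan et al. (2022), Federico et al. (2023), and Boonen and Dela Vega (2024). Their insurer can cede risk but cannot take it back, which is opposite to our constraint. Nyrhinen (2015) estimates ruin probabilities of uncontrolled run-off companies.

Third, a vanishing friction can leave a portfolio constraint behind when ruin is forbidden. Longstaff (2001) finds that limits on trading speed rule out leverage and short sales. Rogers (2001), Gassiat et al. (2011), and Temme (2012) find the same for discrete trading, and the last two prove convergence to the constrained problem. Without frictions, Karatzas et al. (1986) recover Merton's solution as the bankruptcy penalty diverges. These results correspond to the two extremes of our classification.

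Last, it is known that the order of a rare event can be set by the integer number of large jumps needed to cause it; see Jelenković (1999) and Rhee et al. (2019). Those results concern uncontrolled heavy-tailed processes.

In this paper, the book shrinks at rate at most $\nu$ and ruin costs $K$. We assume relative risk aversion $\eta>1$, a non-negative interest rate, and random claim sizes with essential supremum $\gamma$. Theorems 4.4 and 4.5 give the following classification as $\nu,K\to\infty$.

| Size of the penalty | Limit of the value | Limit of the liability ratio |
|---|---|---|
| $\nu^{n-1}\ll K\ll\nu^n$, $n\ge1$ | frictionless value with cap $1/(n\gamma)$ | $\min\{\kappa^*,1/(n\gamma)\}$ |
| $K\sim c\nu^n$, $c>0$ | frictionless value with that cap and the running cost $cQ_n(\kappa)$ of (3.3) | not studied |
| $K\gg\nu^n$ for all $n$ | Merton's value without underwriting | not studied |

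The contributions are threefold. The classification is exhaustive up to subsequences, and it shows that an integer capital rule arises although none is imposed. Next, the frictionless value is the correct limit if and only if $K=o(\nu^{n^*})$, where $n^*=\lfloor1/(\gamma\kappa^*)\rfloor$ (Corollary 4.6). Finally, we prove a lower bound on the discounted ruin probability that holds for every admissible strategy and has the sharp leading constant (Proposition 4.1). It shows that, to leading order, a distressed insurer cannot escape ruin by gambling in the stock or by writing more business. We are not aware of an earlier result of this kind for a controlled process.

Section 2 states the problem. Section 3 treats constant and step strategies and implements them under run-off. Section 4 shows that no admissible strategy does better in the limit. Section 5 discusses the economics, and Section 6 concludes.

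## 2 Problem Formulation

### 2.1 The Markets

A risk-free asset earns interest at rate $r$. The stock price $S$ and the risk per policy $R$ follow
$$
\mathrm dS_t=\mu S_t\,\mathrm dt+\sigma S_t\,\mathrm dW^{(1)}_t,\qquad
\mathrm dR_t=\alpha\,\mathrm dt+\beta\rho\,\mathrm dW^{(1)}_t+\beta\sqrt{1-\rho^2}\,\mathrm dW^{(2)}_t+\gamma\,\mathrm dZ_t .
$$
Here $W^{(1)},W^{(2)}$ are Brownian motions, and $Z$ is a compound Poisson process with intensity $\lambda$ and jumps distributed as $Y$. We call its jumps *claims*. The three processes are independent and generate the augmented filtration $(\mathcal F_t)$. The premium rate per policy is $p$. Set
$$
\Lambda:=\frac{\mu-r}{\sigma},\qquad m:=p-\alpha+\beta\rho\Lambda,\qquad b:=\beta\sqrt{1-\rho^2}.
$$
Throughout, $\sigma,\beta,\gamma,\lambda>0$, $|\rho|<1$, and
$$
\mu>r\ge0,\qquad m>\lambda\gamma\,\mathbb E[Y],\qquad 0<Y\le1,\qquad \mathbb P(Y>y)>0\ \text{ for all }y<1. \tag{2.1}
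$$
The market of Jin et al. (2022) is the case $Y\equiv1$. The condition on $m$ makes some underwriting desirable.

### 2.2 The Insurer's Strategies and Wealth Process

The insurer holds the amount $\Pi_t$ in the stock, has $L_t$ policies in force, and pays dividends at rate $D_t$. We replace $\Pi$ by the net market exposure $H:=\sigma\Pi-\beta\rho L$. Her wealth satisfies $X_0=x>0$ and
$$
\mathrm dX_t=(rX_t+\Lambda H_t+mL_t-D_t)\,\mathrm dt+H_t\,\mathrm dW^{(1)}_t-bL_t\,\mathrm dW^{(2)}_t-\gamma L_t\,\mathrm dZ_t. \tag{2.2}
$$
The ruin time is $\tau:=\inf\{t:X_t\le0\}$. Before ruin, we write
$$(\pi_t,h_t,\kappa_t,\xi_t):=(\Pi_t,H_t,L_t,D_t)/X_{t-}.$$

**Definition 2.1.** Let $\nu>0$. A predictable strategy $u=(H,L,D)$ is *admissible*, written $u\in\mathcal A_\nu$, if:

1. $D\ge0$ and $\int_0^t(H_s^2+D_s)\,\mathrm ds<\infty$ for all $t$;
2. $L$ is finite and left-continuous, $L_0=0$, and $e^{\nu t}L_t$ is non-decreasing.

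Thus policies expire at rate $\nu$, and new ones can be written in any amount. We impose no bound on $\pi$ or $\kappa$.

### 2.3 The Problem

Fix $\delta>0$ and $\eta>1$. Let $U(d):=d^{1-\eta}/(1-\eta)$, with $U(0)=-\infty$. Note that $U<0$.

**Problem 2.2.** For $K>0$, define
$$
J_K(x;u):=\mathbb E\Big[\int_0^\tau e^{-\delta t}U(D_t)\,\mathrm dt-Ke^{-\delta\tau}\Big],\qquad V^{\nu,K}(x):=\sup_{u\in\mathcal A_\nu}J_K(x;u).
$$
Find all limits of $V^{\nu,K}(x)$ as $\nu,K\to\infty$.

This is the objective of Jin et al. (2022), with their penalty parameter equal to $-\delta K$. The value is non-decreasing in $\nu$ and non-increasing in $K$.

All limits are taken along sequences $(\nu,K)$. For an integer $n\ge1$ and $c\in[0,\infty)$, a sequence is in *regime $(n,c)$* if
$$
\nu\to\infty,\qquad K/\nu^{n-1}\to\infty,\qquad K/\nu^n\to c .
$$
It is in *regime $\infty$* if $\nu\to\infty$ and $K/\nu^n\to\infty$ for every $n$. By a diagonal argument, every sequence with $\nu,K\to\infty$ has a subsequence in one of these regimes.

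Below, $M$ denotes constants that do not depend on $\nu$ or $K$.

## 3 Analysis of Constant and Step Strategies

We first ignore the run-off constraint. For $0\le\kappa\le1/\gamma$, let
$$
g(\kappa):=r+\frac{\Lambda^2}{2\eta}+m\kappa-\frac{\eta b^2\kappa^2}{2}+\lambda\,\frac{\mathbb E[(1-\gamma\kappa Y)^{1-\eta}]-1}{1-\eta},\qquad \psi(\kappa):=\frac{\delta+(\eta-1)g(\kappa)}{\eta},
$$
where $g(1/\gamma)$ may be $-\infty$. We have $g''\le-\eta b^2$ and $g'(0)>0$. Hence $g$ has a unique maximizer $\kappa^*\in(0,1/\gamma]$, and $\psi>0$ on $[0,\kappa^*]$. For $n\in\{1,2,\dots,\infty\}$, define
$$
\kappa_n:=\min\Big\{\kappa^*,\frac1{n\gamma}\Big\},\qquad \psi_n:=\psi(\kappa_n),\qquad V_n(x):=\psi_n^{-\eta}U(x). \tag{3.1}
$$
When $Y\equiv1$, $V_1$ is the value function of Jin et al. (2022). The function $V_\infty$ is Merton's value without underwriting.

Suppose $\kappa\le\kappa^*$ and $\kappa<1/\gamma$. The constant proportions $(h,\kappa,\xi)=(\Lambda/\eta,\kappa,\psi(\kappa))$ give $\mathbb E[X_t^{1-\eta}]=x^{1-\eta}e^{(1-\eta)(g(\kappa)-\xi)t}$. Their expected discounted utility is therefore $\psi(\kappa)^{-\eta}U(x)$.

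We next define the cost of run-off. Starting from $f_0(y):=\mathbf 1_{\{y<0\}}$, let
$$
q_k(y):=\mathbb E[f_{k-1}(y-Y)],\qquad f_k(y):=\int_y^\infty\frac{q_k(z)}{z}\,\mathrm dz,\qquad y>k-1,\ k\ge1. \tag{3.2}
$$
By induction, $q_k$ and $f_k$ are finite, non-increasing, positive on $(k-1,k)$, and zero on $[k,\infty)$. Moreover, $f_k$ and $q_{k+1}$ are continuous for $k\ge1$.

For $n\ge0$ and $0\le\kappa<1/(n\gamma)$, put $Q_n(\kappa):=\lambda^{n+1}q_{n+1}(1/(\gamma\kappa))$, with $Q_n(0)=0$. Then $Q_n$ is non-decreasing, is positive exactly when $\kappa>1/((n+1)\gamma)$, and is continuous if $n\ge1$. Substituting $z=e^sy$ in (3.2) gives
$$
Q_n(\kappa)=\lambda^{n+1}\int_{0<s_1<\dots<s_n}\mathbb P\Big(\gamma\kappa\Big(Y_0+\sum_{i=1}^ne^{-s_i}Y_i\Big)>1\Big)\,\mathrm ds_1\cdots\mathrm ds_n, \tag{3.3}
$$
where the $Y_i$ are independent copies of $Y$. Informally, $\nu^{-n}Q_n(\kappa)$ is the rate at which one claim is followed by $n$ others quickly enough to exhaust the capital. For $Y\equiv1$, for example, $Q_1(\kappa)=\lambda^2\ln^+\frac{\gamma\kappa}{1-\gamma\kappa}$.

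**Definition 3.1.** For $n\ge1$, a *step strategy* $v=(h,\kappa,\xi)\in\mathcal S_n$ takes finitely many values in $\mathbb R\times(0,1/(n\gamma))\times(0,\infty)$. It is constant and $\mathcal F_{t_i}$-measurable on each interval $(t_i,t_{i+1}]$ of a finite deterministic partition of $(0,\infty)$. Let $X^{x,v}>0$ solve (2.2) with $(H,L,D)=vX_-$, and define
$$
V_{n,c}(x):=\sup_{v\in\mathcal S_n}\mathbb E\int_0^\infty e^{-\delta t}\big[U(\xi_tX^{x,v}_t)-cQ_n(\kappa_t)\big]\,\mathrm dt,\qquad c\ge0 .
$$

The function $V_{n,c}(x)$ is non-decreasing in $x$ and non-increasing in $c$. Constant strategies and the homogeneity of $U$ give
$$
V_{n,0}\ge V_n,\qquad V_{n+1}\le V_{n,c}\le0,\qquad s^{\eta-1}V_{n,c}(sx)=V_{n,cs^{\eta-1}}(x)\quad(s>0). \tag{3.4}
$$
Step strategies violate the run-off constraint. The next proposition shows that they can be imitated at the cost $cQ_n$.

**Proposition 3.2.** In regime $(n,c)$, we have $\liminf V^{\nu,K}(x)\ge V_{n,c}(x)$ for all $x>0$.

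*Proof.* Fix $v=(h,\kappa,\xi)\in\mathcal S_n$ and $\epsilon\in(0,x)$. Take $a\in(0,1)$ so small that $1/(\gamma\kappa_t)>n+2a$ always.

*Step 1: the strategy.* Let $\widehat X$ solve (2.2) from $x-\epsilon$ with $H=h\widehat X_-$, $D=\xi\widehat X_-$, and liabilities
$$
\widehat L_t:=\sup_{0<s\le t}e^{-\nu(t-s)}\kappa_s\widehat X_{s-}. \tag{3.5}
$$
The coefficients are functional Lipschitz, so there is a unique strong solution (Protter, 2005, Theorem V.7). Under (3.5), policies are written only to keep the ratio from falling below its target. Put
$$
y_t:=\frac{\widehat X_t}{\gamma\widehat L_{t+}},\qquad \zeta:=\inf\{t:y_t\le a\},\qquad d_t:=\epsilon\,(r+\delta/\eta)\,e^{-\delta t/\eta}.
$$
Let $u$ equal $(h\widehat X_-,\widehat L,\xi\widehat X_-+d)$ up to $\zeta$. After $\zeta$, let it have $H=0$, $D=d$, and no new business. Then $u\in\mathcal A_\nu$. Its wealth up to $\zeta$ is $\widehat X_t+\epsilon e^{-\delta t/\eta}$, so $\tau\ge\zeta$. Since $U<0$,
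$$
J_K(x;u)\ge\mathbb E\int_0^\infty e^{-\delta t}U\big(d_t+\xi_t\widehat X_t\mathbf 1_{\{t<\zeta\}}\big)\,\mathrm dt-K\,\mathbb E[e^{-\delta\zeta}]. \tag{3.6}
$$
The integrand is bounded in absolute value by $e^{-\delta t}|U(d_t)|=Me^{-\delta t/\eta}$.

*Step 2: the ruin estimate.* Fix a smooth non-increasing function $\chi$ with $\chi=1$ on $(-\infty,-1]$, $\chi=0$ on $[0,\infty)$, and $-\chi'$ unimodal. Define $\bar q_k,\bar f_k$ on $\mathbb R$ by (3.2), with two changes. Start from $\bar f_0(y):=\chi(y/a-2)$, and replace $1/z$ by a smooth positive weight equal to $1/z$ on $[a,\infty)$. The functions $\bar q_k,\bar f_k$ are smooth, non-negative, non-increasing, and zero on $[k+2a,\infty)$.

Let $\varphi$ be smooth with bounded derivatives on $[a,\infty)$. At every $y\ge a$ such that $\varphi$ is non-negative and non-increasing on $[y,\infty)$, we have
$$
|\varphi'(y)|\le M\big(\sqrt\nu\,\varphi(y)+\nu^{-n-1}\big). \tag{3.7}
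$$
This follows from the forward difference formula for $\varphi'$ with step $\nu^{-1/2}$ and order of accuracy $2n+2$. It applies to $\varphi=\bar q_k$. By unimodality, it also applies to $\varphi=-\bar f_0'$ wherever $\bar f_0''>0$.

Apart from new business, $y$ has the generator
$$
\mathcal Gf=\Big((\nu+r+\Lambda h-\xi)y+\frac m\gamma\Big)f'+\frac12\Big(h^2y^2+\frac{b^2}{\gamma^2}\Big)f''+\lambda\,\mathbb E[f(y-Y)-f(y)] .
$$
For $y>a$ and $k\ge1$, we have $\bar f_k'=-\bar q_k/y$ and $\bar f_k''=-\bar q_k'/y+\bar q_k/y^2$. Hence (3.7) gives, for $y>a$ and large $\nu$,
$$
\begin{aligned}
(\mathcal G-\delta)\bar f_0&\le\lambda\bar q_1+M\nu^{-n-1},\\
(\mathcal G-\delta)\bar f_k&\le-(\nu-M\sqrt\nu)\,\bar q_k+\lambda\bar q_{k+1}+M\nu^{-n-1},\qquad1\le k\le n .
\end{aligned}
$$
Let $\bar\theta:=\lambda/(\nu-M\sqrt\nu)$ and $\bar\Phi:=\sum_{k=0}^n\bar\theta^k\bar f_k$. The weighted sum of these inequalities telescopes to
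$$(\mathcal G-\delta)\bar\Phi\le\lambda\bar\theta^n\bar q_{n+1}+M\nu^{-n-1}.$$
New business moves $y$ only within $(n+2a,\infty)$, where $\bar\Phi=0$. Also, $\bar\Phi(y_0)=0$, and $\bar\Phi(y_\zeta)\ge1$ if $\zeta<\infty$. Dynkin's formula yields
$$
\mathbb E[e^{-\delta\zeta}]\le\lambda\bar\theta^n\,\mathbb E\int_0^\zeta e^{-\delta t}\bar q_{n+1}(y_t)\,\mathrm dt+M\nu^{-n-1}. \tag{3.8}
$$
As $\bar q_{n+1}$ is bounded on $[a,\infty)$, it follows that $\zeta\to\infty$ in probability.

*Step 3: the limit.* Before $\zeta$, the ratio $\widehat\kappa:=\widehat L/\widehat X_-$ is at most $1/(\gamma a)$. Thus $\ln\widehat X$ has drift and volatility bounded uniformly in $\nu$. It jumps only at claim times, and before $\zeta$ by at most $\ln(1+1/a)$.

Fix $t>0$ outside the partition and work on $\{t<\zeta\}$. The oscillation of $\ln\widehat X$ on $[0,t]$ is bounded in probability. Its oscillation on $[t-\nu^{-1/2},t]$ tends to zero in probability. Splitting the supremum in (3.5) at $t-\nu^{-1/2}$ shows that $\widehat\kappa_t\to\kappa_t$ in probability.

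By bounded convergence, $\mathbb E\int_0^{t\wedge\zeta}|\widehat\kappa_s-\kappa_s|^2\,\mathrm ds\to0$. By compensation, the sum of $|\widehat\kappa_s-\kappa_s|$ over claim times $s\le t\wedge\zeta$ also tends to zero in mean. The explicit formula for the stochastic exponential now gives $\widehat X_t\to X_t^{x-\epsilon,v}$ in probability.

Dominated convergence in (3.6) and (3.8) gives
$$
\liminf V^{\nu,K}(x)\ge\mathbb E\int_0^\infty e^{-\delta t}\Big[U(\xi_tX_t^{x-\epsilon,v})-c\lambda^{n+1}\bar q_{n+1}\Big(\frac1{\gamma\kappa_t}\Big)\Big]\mathrm dt .
$$
As $a\downarrow0$, induction and dominated convergence show that $\bar f_k(y)\to f_k(y)$ for $y>k-1$ and $k\ge1$. Hence $\bar q_{n+1}(y)\to q_{n+1}(y)$ for $y>n$. Let $a\downarrow0$, then $\epsilon\downarrow0$, and take the supremum over $v$. ∎

## 4 Verification for Admissible Strategies

It remains to show that no admissible strategy beats those of Section 3 in the limit.

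### 4.1 Notations and Estimates

For $a\in(0,1]$, define $q_k^a,f_k^a$ on $\mathbb R$ by (3.2), starting from $f_0^a(y):=\chi(y/a)$ and replacing $1/z$ by $1/(z^++a)$. These functions are non-negative, non-increasing, and zero on $[k,\infty)$. Each $q_k^a$ is $C^1$, and each $f_k^a$ is $C^2$ on $(0,\infty)$. Let
$$Q_n^a(\kappa):=\lambda^{n+1}q^a_{n+1}(1/(\gamma\kappa)),\qquad \kappa\ge0,\ n\ge0 .$$
The function $Q_n^a$ is bounded, continuous, non-decreasing, and zero on $[0,1/((n+1)\gamma)]$. It increases as $a\downarrow0$, with limit $Q_n$ on $[0,1/(n\gamma))$ by monotone convergence. In particular,
$$
\kappa>\frac1{(n+1)\gamma}\quad\Longrightarrow\quad Q_n^a(\kappa)>0\ \text{ for all small }a. \tag{4.1}
$$

**Proposition 4.1.** For $n\ge0$ and $a\in(0,1]$, there is a constant $M$ such that, for all $\nu\ge1$, $x>0$, and $u\in\mathcal A_\nu$,
$$
\mathbb E\int_0^\tau e^{-\delta t}Q_n^a(\kappa_t)\,\mathrm dt\le\Big(1+\frac M\nu\Big)\nu^n\,\mathbb E[e^{-\delta\tau}].
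$$

*Proof.* We omit the superscript $a$ on $f_k$ and $q_k$. Let $y:=X/(\gamma L)$, with $y=\infty$ when $L=0$. The map $(x,l)\mapsto f_k(x/(\gamma l))$ vanishes near $l=0$. On $\{x>0,\ l\ge0\}$ it is therefore $C^2$, and it is non-decreasing in $l$. So Itô's formula applies before ruin, and new business contributes a non-decreasing term.

Put $e_1:=H/(\gamma L)$ and $e_2:=b/\gamma$. When $L>0$, and apart from new business,
$$
\mathrm dy=\Big((\nu+r)y-\frac D{\gamma L}+\Lambda e_1+\frac mb e_2\Big)\mathrm dt+e_1\,\mathrm dW^{(1)}-e_2\,\mathrm dW^{(2)}-\mathrm dZ .
$$
For $y>0$ and $1\le k\le n$, the monotonicity of $q_k$ gives
$$
f_k'=-\frac{q_k}{y+a},\qquad f_k''\ge\frac{q_k}{(y+a)^2},\qquad f_k\le q_k\ln(1+n/a).
$$
Completing two squares, we obtain a bound that holds for every stock position:
$$
\Big(\Lambda e_1+\frac mbe_2\Big)f_k'+\frac{e_1^2+e_2^2}{2}f_k''\ge-\frac12\Big(\Lambda^2+\frac{m^2}{b^2}\Big)q_k .
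$$
Let $M_0:=r+\frac12(\Lambda^2+m^2/b^2)+(\delta+\lambda)\ln(1+n/a)$. Dividends contribute a non-negative term. So the drift of $e^{-\delta t}f_k(y_t)$, including the compensator of the claims, is at least
$$e^{-\delta t}\big[-(\nu+M_0)q_k+\lambda q_{k+1}\big](y_t).$$
For $k=0$ the drift equals $e^{-\delta t}\lambda q_1(y_t)$, because $f_0=0$ on $[0,\infty)$.

Set $\theta:=\lambda/(\nu+M_0)$ and $\Phi:=\sum_{k=0}^n\theta^kf_k$. By telescoping, the drift of $e^{-\delta t}\Phi(y_t)$ is at least $e^{-\delta t}\lambda\theta^nq_{n+1}(y_t)$.

Take localizing times $\tau_i\uparrow\tau$ with $X_{t-}\ge1/i$ on $(0,\tau_i]$. Since $Y\le1$, we have $y_{\tau_i}\ge-1$. Therefore
$$
\lambda\theta^n\,\mathbb E\int_0^{\tau_i}e^{-\delta t}q_{n+1}(y_t)\,\mathrm dt\le\mathbb E[e^{-\delta\tau_i}\Phi(y_{\tau_i})]\le\Phi(-1)\,\mathbb E[e^{-\delta\tau_i}].
$$
Let $i\to\infty$ and use $\Phi(-1)\le1+M/\nu$. ∎

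To use this bound, we need smooth supersolutions of the limit problem. Let
$$\widetilde U(s):=\sup_{d>0}\,\{U(d)-sd\}=\frac{\eta}{1-\eta}s^{1-1/\eta}.$$
For $w\in C^2(0,\infty)$ with $w'>0>w''$, define
$$
\mathcal Hw(x,\kappa):=-\delta w+rxw'+\widetilde U(w')-\frac{\Lambda^2(w')^2}{2w''}+m\kappa xw'+\frac{b^2\kappa^2x^2}{2}w''+\lambda\,\mathbb E\big[w(x-\gamma\kappa xY)-w(x)\big].
$$
We call such a $w$ an *$(n,c)$-supersolution* if $|w|+xw'\le Mx^{1-\eta}$ and
$$\mathcal Hw(x,\kappa)\le cQ_n(\kappa)\qquad\text{for all }x>0,\ 0\le\kappa<1/(n\gamma).$$
On this range, a direct calculation and $g''\le-\eta b^2$ give
$$
\mathcal HV_n(x,\kappa)=\psi_n^{-\eta}x^{1-\eta}\big(g(\kappa)-g(\kappa_n)\big)\le-\psi_n^{-\eta}x^{1-\eta}\,\frac{\eta b^2}{2}(\kappa-\kappa_n)^2 . \tag{4.2}
$$
So $V_n$ is an $(n,c)$-supersolution for every $c\ge0$. The next lemma uses a multiplicative version of the smoothing argument of Krylov (2000).

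**Lemma 4.2.** The function $V_{n,c}$ is a pointwise limit of $(n,c)$-supersolutions.

*Proof.* Write $V:=V_{n,c}$. By (3.4), $|V(x)|\le Mx^{1-\eta}$, and $V(x)\le V(sx)\le s^{1-\eta}V(x)$ for $s\ge1$. Hence $V$ is continuous.

For a constant $v=(h,\kappa,\xi)\in\mathcal S_n$ and $t>0$, we claim that
$$
V(x)\ge\mathbb E\Big[\int_0^te^{-\delta s}\big(U(\xi X_s^{x,v})-cQ_n(\kappa)\big)\mathrm ds+e^{-\delta t}V(X_t^{x,v})\Big]. \tag{4.3}
$$
Take a grid $0<x_1<\dots<x_l<x_{l+1}=\infty$, and follow $v$ until $t$. If $X_t^{x,v}\in[x_i,x_{i+1})$, continue with the time shift of a nearly optimal step strategy for $x_i$. If $X_t^{x,v}<x_1$, continue with $(\Lambda/\eta,\kappa_{n+1},\psi_{n+1})$, whose payoff is $V_{n+1}$. The result is a step strategy. Payoffs increase with initial wealth, $V$ is continuous with $V(\infty)=0$, and $(X_t^{x,v})^{1-\eta}$ is integrable. Refining and extending the grid therefore proves (4.3).

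For $s<1$, the function $x\mapsto s^{\eta-1}V(sx)$ is the value for a smaller cost, by (3.4). So it also satisfies (4.3). Let $\iota\in(0,1)$, and let $\phi$ be a smooth probability density with compact support in $(1-\iota,1)$. Then (4.3) holds for
$$
w_0(x):=\int s^{\eta-1}V(sx)\phi(s)\,\mathrm ds=x^{-\eta}\int z^{\eta-1}V(z)\phi(z/x)\,\mathrm dz .
$$
This function is smooth and non-decreasing, with $|x^kw_0^{(k)}|\le Mx^{1-\eta}$ for $k\le2$. Apply Dynkin's formula in (4.3), divide by $t$, and let $t\downarrow0$. With $w=w_0$, we get
$$
U(\xi x)-\delta w+(r+\Lambda h+m\kappa-\xi)xw'+\frac{h^2+b^2\kappa^2}{2}x^2w''+\lambda\,\mathbb E[w(x-\gamma\kappa xY)-w(x)]\le cQ_n(\kappa).
$$
Letting $h\to\infty$ shows that $w_0''\le0$.

The displayed inequality is affine in $w$, and it holds for $V_n$ by (4.2). Hence it holds for $w:=(1-\iota)w_0+\iota V_n$, which satisfies $w'>0>w''$. Maximizing over $h$ and $\xi$ shows that $w$ is a supersolution, the case $\kappa=0$ following by continuity. Finally, $w\to V$ as $\iota\downarrow0$. ∎

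The next proposition combines Proposition 4.1 with a supersolution. As in Davis and Norman (1990), we shift wealth by a constant.

**Proposition 4.3.** Consider a sequence in regime $(n,c)$. Let $w$ be an $(n,c)$-supersolution. Let $\omega\ge0$ be a bounded continuous function on $[0,\infty)$, possibly zero, such that
$$\mathcal Hw(x,\kappa)+x^{1-\eta}\omega(\kappa)\le cQ_n(\kappa)\qquad\text{for }x>0,\ 0\le\kappa<1/(n\gamma).$$
Fix $\epsilon>0$. Far enough along the sequence, every $u\in\mathcal A_\nu$ with $J_K(x;u)>-\infty$ satisfies
$$
J_K(x;u)+\mathbb E\int_0^\tau e^{-\delta t}\Delta_t\,\mathrm dt\le w(x+\epsilon)+\epsilon/\delta. \tag{4.4}
$$
Here, with $z=X_t+\epsilon$,
$$
\Delta_t:=z^{1-\eta}\omega\Big(\frac{L_t}z\Big)+\frac{|w''(z)|}2\Big(H_t+\frac{\Lambda w'(z)}{w''(z)}\Big)^2+\Big[\widetilde U(w'(z))+D_tw'(z)-U(D_t)\Big]\ge0 .
$$

*Proof. Step 1: trading the penalty for a running cost.* For $j\ge1$, let
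$$\Gamma_j:=(1-1/j)\,c\,Q_n^{1/j}+j\,Q_{n-1}^{1/j}.$$
Each $\Gamma_j$ is bounded, continuous, and non-decreasing. As $j\to\infty$, $\Gamma_j$ increases to $cQ_n$ on $[0,1/(n\gamma))$. By (4.1), it increases to $\infty$ on $(1/(n\gamma),\infty)$.

Fix $j$. Apply Proposition 4.1 for $n$ and $n-1$, and use $\nu^{n-1}=o(K)$. Far enough along the sequence, and for all $u\in\mathcal A_\nu$, we obtain
$$
\mathbb E\int_0^\tau e^{-\delta t}\Gamma_j(\kappa_t)\,\mathrm dt\le\Big(1-\frac1{2j}\Big)K\,\mathbb E[e^{-\delta\tau}]. \tag{4.5}
$$

*Step 2: choosing $j$.* Let $F(x):=w(x^++\epsilon)$ for $x\in\mathbb R$. For $x,\kappa\ge0$, put $z=x+\epsilon$ and $l=\kappa x$. With $w,w',w''$ evaluated at $z$, define the continuous function
$$
\begin{aligned}
\Psi(x,\kappa):={}&-\delta w+rxw'+\widetilde U(w')-\frac{\Lambda^2(w')^2}{2w''}\\
&+mlw'+\frac{b^2l^2}2w''+\lambda\,\mathbb E[F(x-\gamma lY)-F(x)]+z^{1-\eta}\omega(l/z).
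\end{aligned}
$$
If $\kappa<1/(n\gamma)$, then $x-\gamma lY\ge0$. Since $r\ge0$ and $l/z\le\kappa$,
$$
\Psi(x,\kappa)\le\mathcal Hw(z,l/z)+z^{1-\eta}\omega(l/z)\le cQ_n(\kappa). \tag{4.6}
$$

We also have $\Psi(x,\kappa)\le Mz^{1-\eta}$ for all $\kappa\ge0$. Indeed, the first line of $\Psi$ is at most $\mathcal Hw(z,0)\le0$, and the jump term is non-positive. Since $w<0$, the inequality $\mathcal Hw(z,0)\le0$ also gives $\Lambda^2(w')^2/(2|w''|)\le-\widetilde U(w')\le Mz^{1-\eta}$. Hence
$$mlw'+\frac{b^2l^2}{2}w''\le\frac{m^2(w')^2}{2b^2|w''|}\le Mz^{1-\eta}.$$

We claim that, for some $j$,
$$
\Psi(x,\kappa)\le\Gamma_j(\kappa)+\epsilon\qquad\text{for all }x,\kappa\ge0. \tag{4.7}
$$
The bound $\Psi\le Mz^{1-\eta}$ settles all $x$ above some level $x_1$. It also settles $\kappa\ge2/\gamma$ for large $j$, because $z\ge\epsilon$ and $\Gamma_j(2/\gamma)\to\infty$.

On $[0,x_1]\times[0,2/\gamma]$, the continuous functions $(\Psi-\Gamma_j)^+$ decrease pointwise to zero. For $\kappa\ne1/(n\gamma)$, this follows from Step 1 and (4.6). For $\kappa=1/(n\gamma)$, we have $\lim_j\Gamma_j(\kappa)\ge cQ_n(\kappa')\ge\Psi(x,\kappa')$ for every $\kappa'<\kappa$, and we let $\kappa'\uparrow\kappa$. Dini's theorem proves (4.7).

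*Step 3: verification.* Before ruin, the process $e^{-\delta t}F(X_t)+\int_0^te^{-\delta s}U(D_s)\,\mathrm ds$ has drift $e^{-\delta t}(\Psi(X_t,\kappa_t)-\Delta_t)$. Localize with $\tau_i\uparrow\tau$, use (4.7) and $F\ge w(\epsilon)$, and let $i\to\infty$. This gives
$$
\mathbb E\int_0^\tau e^{-\delta t}\big(U(D_t)+\Delta_t\big)\mathrm dt\le w(x+\epsilon)+\frac\epsilon\delta+|w(\epsilon)|\,\mathbb E[e^{-\delta\tau}]+\mathbb E\int_0^\tau e^{-\delta t}\Gamma_j(\kappa_t)\,\mathrm dt .
$$
Eventually $K\ge2j|w(\epsilon)|$, and then (4.5) yields (4.4). ∎

### 4.2 Main Results

**Theorem 4.4.** Assume (2.1) and $\eta>1$, and let $x>0$.

(a) In regime $(n,c)$, $V^{\nu,K}(x)\to V_{n,c}(x)$. Moreover, $V_{n,0}=V_n$. Thus the limit is $V_n(x)$ whenever $\nu^{n-1}\ll K\ll\nu^n$.

(b) In regime $\infty$, $V^{\nu,K}(x)\to V_\infty(x)$. The same holds if $\nu$ is fixed and $K\to\infty$.

*Proof.* (a) Use Proposition 4.3 with $\omega=0$ and let $\epsilon\downarrow0$. This gives $\limsup V^{\nu,K}(x)\le w(x)$ for every $(n,c)$-supersolution $w$. Lemma 4.2 and Proposition 3.2 then give the limit. Taking $w=V_n$ shows that $V_{n,c}\le V_n$, so $V_{n,0}=V_n$ by (3.4).

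(b) Merton's strategy with $L=0$ is admissible and avoids ruin. Hence $V^{\nu,K}\ge V_\infty$. In regime $\infty$, for each $n$ we eventually have $V^{\nu,K}\le V^{\nu,\nu^{n-1/2}}$. The right side tends to $V_n$, and $V_n\to V_\infty$ as $n\to\infty$. For fixed $\nu$, we eventually have $V^{\nu,K}\le V^{\ln K,K}$, and $(\ln K,K)$ is in regime $\infty$. ∎

**Theorem 4.5.** Assume (2.1) and $\eta>1$. In regime $(n,0)$, let $u^\nu\in\mathcal A_\nu$ satisfy $V^{\nu,K}(x)-J_K(x;u^\nu)\to0$. Then $K\,\mathbb E[e^{-\delta\tau}]\to0$, and
$$
(\pi,\kappa,\xi)\longrightarrow\Big(\frac{\mu-r}{\eta\sigma^2}+\frac{\rho\beta}{\sigma}\kappa_n,\ \ \kappa_n,\ \ \psi_n\Big)
$$
in measure with respect to $\delta e^{-\delta t}\mathrm dt\otimes\mathbb P$. The ratios may be defined arbitrarily after ruin.

*Proof.* The sequence $(\nu,K/2)$ is in the same regime. Therefore
$$\tfrac K2\,\mathbb E[e^{-\delta\tau}]\le V^{\nu,K/2}(x)-J_K(x;u^\nu)\to0 .$$
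In particular, the set $\{t\ge\tau\}$, whose measure is $\mathbb E[e^{-\delta\tau}]$, is negligible in the limit.

Next, $X$ is bounded in measure. Fix $T$, and take the equivalent probability on $\mathcal F_T$ under which $W^{(1)}_t+\Lambda t$ and $W^{(2)}_t-mt/b$ are Brownian motions. It does not depend on the strategy. Under it, $e^{-r(t\wedge\tau)}X_{t\wedge\tau}^+$ is a non-negative supermartingale by (2.2). The maximal inequality gives the claim.

By (4.2), Proposition 4.3 applies with $w=V_n$ and $\omega(\kappa)=\frac12\psi_n^{-\eta}\eta b^2\min\{(\kappa-\kappa_n)^2,1\}$. Let $\epsilon\downarrow0$ slowly enough along the sequence. Then (4.4) gives $\mathbb E\int_0^\tau e^{-\delta t}\Delta_t\,\mathrm dt\to0$. With $z=X+\epsilon$, we have
$$
z^{\eta-1}\Delta=\omega\Big(\frac Lz\Big)+\frac{\eta\psi_n^{-\eta}}2\Big(\frac Hz-\frac\Lambda\eta\Big)^2+\Big[U(\psi_n)+U'(\psi_n)\Big(\frac Dz-\psi_n\Big)-U\Big(\frac Dz\Big)\Big].
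$$
Since $z$ is bounded in measure and $U$ is strictly concave, $(H,L,D)/z\to(\Lambda/\eta,\kappa_n,\psi_n)$ in measure.

Finally, $\mathbb E\int_0^\tau e^{-\delta t}|U(D_t)|\,\mathrm dt\le|J_K(x;u^\nu)|$ stays bounded. So $1/D$ is bounded in measure, and hence so is $1/z$. Thus $X/z=1-\epsilon/z\to1$ in measure. The identity $\pi=(h+\beta\rho\kappa)/\sigma$ completes the proof. ∎

We can now answer the question in the introduction.

**Corollary 4.6.** Assume (2.1) and $\eta>1$, and let $n^*:=\lfloor1/(\gamma\kappa^*)\rfloor$. For $x>0$ and any sequence with $\nu,K\to\infty$,
$$V^{\nu,K}(x)\to V_1(x)\qquad\text{if and only if}\qquad K/\nu^{n^*}\to0 .$$

*Proof.* Suppose $K=o(\nu^{n^*})$. Then $K$ lies between $\min\{K,\sqrt\nu\}$ and $\max\{K,\nu^{n^*-1/2}\}$. These penalties are in regimes $(1,0)$ and $(n^*,0)$. Since $V_{n^*}=V_1$, monotonicity in $K$ gives the limit.

Conversely, suppose $V^{\nu,K}(x)\to V_1(x)$, while $K\ge c_0\nu^{n^*}$ along a subsequence for some $c_0>0$. Along it, choose $u^\nu$ with $J_K(x;u^\nu)\to V_1(x)$, and put $K':=\sqrt\nu$. Eventually,
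$$J_K(x;u^\nu)\le J_{K'}(x;u^\nu)\le V^{\nu,K'}(x),$$
and both ends tend to $V_1(x)$. Hence $(K-K')\,\mathbb E[e^{-\delta\tau}]\to0$, so $\nu^{n^*}\mathbb E[e^{-\delta\tau}]\to0$. Theorem 4.5, applied with $K'$, gives $\kappa\to\kappa^*$ in measure.

Proposition 4.1 now forces $Q^a_{n^*}(\kappa^*)=0$ for every $a$. This contradicts (4.1), because $\kappa^*>1/((n^*+1)\gamma)$. ∎

### 4.3 Comparisons with the Frictionless Approach

Herdegen et al. (2021) and Jin et al. (2022) verify optimality by adding a small multiple of the optimal strategy to an arbitrary one. Under run-off, the frictionless optimizer is not admissible. We borrow their idea of an added dividend stream for the lower bound, where $d$ supplies the domination in (3.6). The upper bound needs Proposition 4.1, which converts the risk of ruin into a running cost.

The method has limits. It uses $\eta>1$ and bounded claims. It gives no rate of convergence and no optimizer for finite $\nu$. In the critical regimes $c>0$, we prove convergence of values but not of strategies.

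## 5 Economic Analysis

### 5.1 Analytic Results

In regime $(n,0)$ with $n>n^*$, the limiting insurer holds $X=n\gamma L$, which is capital for exactly $n$ maximal claims. Penalties of size $\nu^{n-0.9}$ and $\nu^{n-0.1}$ lead to the same limiting behavior. This does not depend on claims having a lattice distribution. It holds, for instance, when $Y$ is uniform on $(0,1]$.

The comparative statics also change. The frictionless ratio $\kappa^*$ depends on the premium, the claim intensity, the correlation, and risk aversion. As long as the cap binds, the ratio $1/(n\gamma)$ depends on none of them. They affect only the investment and dividend ratios in Theorem 4.5.

At a critical exponent, wealth determines where the value lies between two neighboring steps.

**Corollary 5.1.** Assume (2.1) and $\eta>1$, and let $n\ge1$ and $c>0$. Then $V_{n,c}(x)/V_n(x)\to1$ as $x\downarrow0$, and $V_{n,c}(x)/V_{n+1}(x)\to1$ as $x\uparrow\infty$.

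*Proof.* By (3.4), it suffices to show that $V_{n,c_i}(1)$ tends to $V_n(1)$ if $c_i\downarrow0$, and to $V_{n+1}(1)$ if $c_i\uparrow\infty$. By Theorem 4.4, we can choose $\nu_i\to\infty$ with
$$|\ln c_i|=o(\ln\nu_i)\qquad\text{and}\qquad|V^{\nu_i,c_i\nu_i^n}(1)-V_{n,c_i}(1)|<1/i.$$
The sequence $(\nu_i,c_i\nu_i^n)$ is in regime $(n,0)$ in the first case and in regime $(n+1,0)$ in the second. Apply Theorem 4.4 again. ∎

### 5.2 Numerical Results

We evaluate (3.1) with parameters taken from the examples of Jin et al. (2022):
$$r=0.01,\quad\mu=0.05,\quad\sigma=0.25,\quad\alpha=\beta=0.1,\quad\delta=0.15,\quad\gamma=0.3,\quad\eta=2 .$$
We set $Y\equiv1$, $\lambda=0.1$, $\rho=0$, and $p=1.5(\alpha+\lambda\gamma)$. Then $\kappa^*\approx1.174$ and $n^*=2$. The wealth-equivalent loss $\ell_n$ is defined by $V_n(x)=V_1((1-\ell_n)x)$.

| $n$ | 1, 2 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
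| Liability ratio $\kappa_n$ | 1.174 | 1.111 | 0.833 | 0.667 | 0.333 | 0 |
| Dividend ratio $\psi_n$ | 0.1049 | 0.1048 | 0.1026 | 0.1001 | 0.0929 | 0.0832 |
| Loss $\ell_n$ | 0 | 0.2% | 4.2% | 8.8% | 21.5% | 37.1% |

In this example, the frictionless value is the correct limit exactly when $K=o(\nu^2)$. The losses in the table remain even though the mean policy duration $1/\nu$ tends to zero.

## 6 Conclusions

We replaced instant control of liabilities by run-off at a finite rate. For bounded claims and power utility with $\eta>1$, we found every limit of the value under fast run-off and a large ruin penalty. Between integer powers of the run-off rate, the insurer behaves as if she had to hold capital for a whole number of maximal claims. At integer powers, she also faces an explicit running cost. The frictionless value survives exactly when $K=o(\nu^{n^*})$, where $n^*$ is the number of maximal claims that the frictionless insurer can already absorb.
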